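# A Sharp Counting Version of the Decomposition Theorem for the Global Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global cardinality constraint (*gcc*) has a solution as soon as its lower bound constraint and its upper bound constraint each have one. We ask whether it has many solutions as soon as each of them has many. Let $p_G$, $p_L$ and $p_U$ be the fractions of tuples that satisfy the *gcc* and its two halves. We prove that $p_G\ge(p_Lp_U)^K$, where $K$ does not depend on the number of variables or values. The exponent is about 1.32 when no lower bound exceeds 1, and it grows at most logarithmically with the largest lower bound. We also prove that $p_G$ is at least $p_Lp_U$ times one explicit factor per value. When unconstrained values are allowed, the exponent and the factors are optimal, even for interval domains. The analogous statement for solution densities is false: every density can be at least $1/36$ in both halves while one is exponentially small in the *gcc*.

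## 1 Introduction

The global cardinality constraint (*gcc*) [13] requires each value $v$ to be taken by at least $l_v$ and at most $u_v$ variables, where $l_v\le u_v$. Quimper, van Beek, López-Ortiz, Golynski and Sadjad [12] propagate it by splitting it into a lower bound constraint (*lbc*) and an upper bound constraint (*ubc*). Their decomposition theorem says that a value with a support in each half has a support in the *gcc*. It belongs with the linking theorems for matchings, bipartite subgraphs and orientations [3, 4, 10].

Solvers also make use of the number of supports. Counting-based search branches on solution densities [11], and the constrainedness of a problem is estimated from the logarithm of the fraction of tuples that each constraint allows [5]. The decomposition theorem is silent about these quantities. If each half allows 50% of the tuples, it promises a single solution of the *gcc*, and the union bound promises none.

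Two lines of earlier work are close to this question. Pesant *et al.* [11] and Lo Bianco *et al.* [9] bound the number of solutions of a *gcc*, but from above. In probability theory, a random tuple is an urn model. Dubhashi and Ranjan [2] show that its occurrence counts are negatively associated, and Kahn and Neiman [7] and Chan [1] prove conditional forms of this property. Negative association implies that the two halves are positively correlated when no value has both a lower and an upper bound. Once a value has both, that conclusion can fail, and we know of no earlier replacement for it.

In this paper we give the optimal replacement. We show that the fractions of tuples satisfying the *gcc*, the *lbc* and the *ubc* obey

$$p_G\ \ge\ (p_Lp_U)^{\max_v K(l_v,u_v)}\qquad\text{and}\qquad p_G\ \ge\ p_Lp_U\prod_v c(l_v,u_v),$$

where $K$ and $c$ come from the Poisson distribution. Neither can be improved if unconstrained values are allowed. In the situation above, with no lower bound greater than 1, at least 15% of the tuples satisfy the *gcc*, however large the instance. We also prove a sharp inequality for the recombinations of two fixed tuples. Finally, we bound the solution densities of the *gcc* using the two halves, and show that the densities of the halves alone can be exponentially misleading.

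Our probabilistic tools are two results of Kahn and Neiman, stated below as Facts 2 and 3. Treating the values one at a time, at the cost of a Poisson factor for each, is in the spirit of Gurvits's bound on the permanent [6]. Karlin *et al.* [8] bound the probability of prescribed counts under a different hypothesis, on the tails of all sums of counts.

## 2 Background

We have variables $X=\{x_1,\ldots,x_n\}$, values $D=\{1,\ldots,d\}$, nonempty domains $dom(x)\subseteq D$, and integer bounds $0\le l_v\le u_v$, where $u_v=\infty$ is permitted. A tuple $t$ gives each variable a value $t[x]\in dom(x)$, and $N_v=N_v(t)$ is the number of variables given the value $v$. A value is *free* if its bounds are $[0,\infty]$, and *two-sided* if $1\le l_v\le u_v<\infty$.

**Random tuple** Each variable $x$ independently takes the value $v\in dom(x)$ with probability $w(x,v)>0$. The weights $w$ are arbitrary unless stated otherwise. With *uniform* weights, probabilities are fractions of tuples.

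For $S\subseteq D$, let $L_S$ be the event that $N_v\ge l_v$ for all $v\in S$, let $U_S$ be the event that $N_v\le u_v$ for all $v\in S$, and let $G_S=L_S\cap U_S$. Subscripts such as $<v$ denote the obvious sets of values. The *lbc*, *ubc* and *gcc* are the events $L=L_D$, $U=U_D$ and $G=G_D$, and their probabilities are $p_L$, $p_U$ and $p_G$.

**Solution density** For a satisfiable constraint $C\in\{L,U,G\}$, the solution density of $v\in dom(x)$ is $\sigma_C(x,v)=\Pr(t[x]=v\mid C)$.

*Example 1.* Take three variables with domain $\{1,2\}$ and uniform weights. Let value 1 have bounds $[1,1]$ and let value 2 be free. Then $p_L=7/8$, $p_U=1/2$ and $p_G=3/8=\frac67p_Lp_U$. For $m$ disjoint copies, $p_G=(6/7)^mp_Lp_U$.

**Fact 1** ([12, Theorem 3]). *If the* lbc *and the* ubc *are satisfiable, then so is the* gcc.

Indeed, let $s$ satisfy the *lbc* and start from a solution of the *ubc*. While some value $v$ has $N_v<l_v$, move to $v$ a variable that has $s[x]=v$ and is currently elsewhere. No upper bound is ever broken, and no variable moves twice.

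**Context** A context for a value $v$ is an event of positive probability that confines each $N_z$, $z\ne v$, to a given interval, possibly $[0,\infty]$. A context $E'$ is *above* a context $E$ if both endpoints of each interval of $E'$ are at least the corresponding endpoints for $E$.

**Fact 2** ([7, Theorem 4]). *Let $E'$ be above $E$, and put $q_j=\Pr(N_v=j\mid E)$ and $q'_j=\Pr(N_v=j\mid E')$. Whenever the probabilities involved are positive,*

$$\text{(a)}\quad \frac{q'_{j+1}}{q'_j}\le\frac{q_{j+1}}{q_j},\qquad\qquad \text{(b)}\quad (j+1)\frac{q_{j+1}}{q_j}\le j\,\frac{q_j}{q_{j-1}}.$$

## 3 Counting Solutions of the *gcc*

We first study a single value in an arbitrary context. We then show that values which share variables are never worse than values which do not.

### 3.1 A Single Value

We begin by extending Fact 2 to probabilities that may vanish.

**Lemma 1.** *Let $q$ and $q'$ be as in Fact 2.*

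*(i) $q_jq'_k\le q'_jq_k$ for all $j<k$. In particular, $\Pr(N_v\ge i\mid E')\le\Pr(N_v\ge i\mid E)$ for all $i$.*

*(ii) The set $\{j\mid q_j>0\}$ is an interval, and $(j+1)q_{j+1}/q_j$ is nonincreasing on it.*

*Proof.* Suppose that $q_jq'_k>0$. Choose $t\in E$ with $N_v(t)=j$ and $s\in E'$ with $N_v(s)=k$. For $i\in[j,k]$, form a *gcc* with bounds $[i,i]$ on $v$ and with the intervals of either $E$ or $E'$ on the other values. In both cases $s$ satisfies the *lbc* and $t$ satisfies the *ubc*. By Fact 1, $q_i>0$ and $q'_i>0$.

We can therefore multiply the inequalities (a) from $j$ to $k-1$, which gives the first claim of (i). Summing it over $j<i\le k$ gives the second. Taking $E'=E$ above shows that $q$ is positive on an interval, and (b) completes (ii). □

Let $Y_\lambda$ be a Poisson random variable with mean $\lambda>0$. Given bounds $[l,u]$, write $a_\lambda=\Pr(Y_\lambda<l)$ and $b_\lambda=\Pr(Y_\lambda>u)$.

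**Admissible pair** A pair $(a,b)$ of nonnegative numbers is admissible for $[l,u]$ if $a\le a_\lambda$ and $b\le b_\lambda$ for some $\lambda>0$.

**Lemma 2.** *Let $E$ be a context for $v$ with $\Pr(l\le N_v\le u\mid E)>0$. Then $a=\Pr(N_v<l\mid E)$ and $b=\Pr(N_v>u\mid E)$ form an admissible pair for $[l,u]$.*

*Proof.* Both numbers are less than 1. If $a=0$, any sufficiently large $\lambda$ will do. Otherwise $l\ge1$, and we choose $\lambda$ with $a_\lambda=a$.

Put $\pi_j=\Pr(Y_\lambda=j)$. The sequence $q_j/\pi_j$ vanishes outside an interval. On that interval its successive quotients are $(j+1)q_{j+1}/(\lambda q_j)$, which are nonincreasing by Lemma 1. The sequence is thus unimodal, and $T=\{j\ge0\mid q_j\ge\pi_j\}$ is an interval.

Since $a=a_\lambda$, the set $T$ contains some $j<l$. If $b>b_\lambda$, it also contains some $j>u$, and hence all of $[l,u]$. But then $q$ has greater total mass than $\pi$, which is impossible. □

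**Poisson constants** For two-sided bounds $[l,u]$, define

$$c(l,u)=\min_{\lambda>0}\frac{1-a_\lambda-b_\lambda}{(1-a_\lambda)(1-b_\lambda)},\qquad K(l,u)=\max_{\lambda>0}\frac{\ln(1-a_\lambda-b_\lambda)}{\ln\big((1-a_\lambda)(1-b_\lambda)\big)}.$$

For all other bounds, let $c(l,u)=K(l,u)=1$.

Both quotients are continuous in $\lambda$ and tend to 1 as $\lambda\to0$ or $\lambda\to\infty$. The first lies in $(0,1)$ and the second exceeds 1. So the extrema are attained, and $0<c\le1\le K<\infty$. We estimate the constants in Section 6.

**Lemma 3.** *If $(a,b)$ is admissible for $[l,u]$, then*

$$1-a-b\ge c(l,u)(1-a)(1-b)\qquad\text{and}\qquad 1-a-b\ge\big((1-a)(1-b)\big)^{K(l,u)}.$$

*Proof.* Both inequalities hold when $ab=0$, which covers bounds that are not two-sided. They hold at $(a_\lambda,b_\lambda)$ by definition, and thus at all four corners of $[0,a_\lambda]\times[0,b_\lambda]$. In each inequality, the left side minus the right side is concave in $a$ for fixed $b$, and concave in $b$ for fixed $a$. It is therefore nonnegative on the whole rectangle. □

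### 3.2 Combining the *lbc* and the *ubc*

The plan is to impose the bounds of the values in order. Imposing the upper bound of one value can only help the lower bounds of the later values, and imposing its lower bound can only help their upper bounds. One sequence of contexts therefore serves for all three constraints.

**Theorem 1.** *Suppose that $p_L,p_U>0$. There are pairs $(a_v,b_v)$, admissible for $[l_v,u_v]$, such that*

$$p_G=\prod_v(1-a_v-b_v),\qquad p_L\le\prod_v(1-a_v),\qquad p_U\le\prod_v(1-b_v).$$

*Proof.* By Fact 1, $p_G>0$. Every event on which we condition below contains $G$, and so has positive probability. Put

$$a_v=\Pr(N_v<l_v\mid G_{<v}),\qquad b_v=\Pr(N_v>u_v\mid G_{<v}).$$

These pairs are admissible by Lemma 2, and the formula for $p_G$ is the chain rule.

Let $A_v=\Pr(L_{>v}\mid G_{\le v})$, so that $A_0=p_L$ and $A_d=1$. For $z>v$, write $(v,z)$ for the set of values strictly between $v$ and $z$. The chain rule gives

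$$A_{v-1}=(1-a_v)\prod_{z>v}\Pr\big(N_z\ge l_z\mid G_{<v}\cap L_{\{v\}}\cap L_{(v,z)}\big),$$

$$A_v=\prod_{z>v}\Pr\big(N_z\ge l_z\mid G_{<v}\cap G_{\{v\}}\cap L_{(v,z)}\big).$$

The two contexts for $z$ differ only in the interval for $v$, which is $[l_v,\infty]$ in the first and $[l_v,u_v]$ in the second. The first context is above the second. By Lemma 1(i), $A_{v-1}\le(1-a_v)A_v$, and the bound on $p_L$ follows.

For $p_U$, expand $B_v=\Pr(U_{>v}\mid G_{\le v})$ in the same way. The interval for $v$ is now $[0,u_v]$ in the expansion of $B_{v-1}$ and $[l_v,u_v]$ in that of $B_v$. The second context is above the first, so it makes each event $N_z\le u_z$ at least as likely. Hence $B_{v-1}\le(1-b_v)B_v$. □

**Theorem 2.** *For every* gcc, *with $K=\max_vK(l_v,u_v)$,*

$$p_G\ge(p_Lp_U)^K\qquad\text{and}\qquad p_G\ge p_Lp_U\prod_vc(l_v,u_v).\tag{1}$$

*If $p_L,p_U>0$, each factor $c(l_v,u_v)$ may be replaced by $\max\{c(l_v,u_v),\,1-\alpha_v\beta_v\}$, where*

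$$\alpha_v=\frac{\Pr(L_{D\setminus\{v\}})}{p_L}-1,\qquad \beta_v=\frac{\Pr(U_{D\setminus\{v\}})}{p_U}-1.$$

*Proof.* We may assume that $p_L,p_U>0$. Applying Lemma 3 to each factor in Theorem 1 gives (1).

For the last claim, the context $L_{D\setminus\{v\}}$ is above $G_{<v}$, which is above $U_{D\setminus\{v\}}$. By Lemma 1(i),

$$a_v\le\Pr(N_v<l_v\mid L_{D\setminus\{v\}})=\frac{\alpha_v}{1+\alpha_v},\qquad b_v\le\Pr(N_v>u_v\mid U_{D\setminus\{v\}})=\frac{\beta_v}{1+\beta_v}.$$

It remains to use the identity

$$\frac{1-a-b}{(1-a)(1-b)}=1-\frac{a}{1-a}\cdot\frac{b}{1-b}.\tag{2}$$

□

Since also $p_G\le\min\{p_L,p_U\}$, the quantity $\ln(1/p_G)$ lies between $1/2$ and $K$ times $\ln(1/p_L)+\ln(1/p_U)$. Thus the decomposition preserves constrainedness up to a factor independent of $n$ and $d$. The last claim of the theorem shows that a value causes a noticeable loss only if each of its two bounds is restrictive within its own half.

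The orientations of a graph are the tuples of an instance in which each edge chooses its head. Theorem 2 is therefore also a counting version of the linking theorem for in-degrees [4]. The linking theorem for bipartite subgraphs [3, 10] has one too.

**Corollary 1.** *Keep each edge $e$ of a bipartite graph with sides $V_1,V_2$ independently, with probability $p_e\in(0,1)$. Give each vertex degree bounds $l_v\le u_v$. Let $E_i$ be the event that the lower bounds hold on $V_i$ and the upper bounds hold on the other side. Then (1) holds with $\Pr(E_1\cap E_2)$, $\Pr(E_1)$ and $\Pr(E_2)$ in place of $p_G$, $p_L$ and $p_U$.*

*Proof.* Assume that both events have positive probability. Let an edge be a variable that takes its end in $V_1$ if it is kept, and its end in $V_2$ otherwise. Then $N_v$ counts kept edges for $v\in V_1$ and discarded edges for $v\in V_2$. So $E_1$ and $E_2$ are the two halves of a *gcc*, and Theorem 1 applies.

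For $v\in V_1$, the pair $(a_v,b_v)$ is admissible for the degree bounds of $v$. For $v\in V_2$, the pair $(b_v,a_v)$ is admissible for them, by Lemma 2 applied to the encoding with the sides exchanged. The inequalities of Lemma 3 are symmetric in $a$ and $b$, so (1) follows as before. □

### 3.3 Optimality

Fix the bounds of the values in $D$. An *extension* is any instance whose values are those of $D$ together with some free values, placed anywhere in the order.

**Theorem 3.** *(i) For any admissible pairs $(a_v,b_v)$, there are weighted extensions for which $(p_G,p_L,p_U)$ comes arbitrarily close to*

$$\Big(\prod_v(1-a_v-b_v),\ \prod_v(1-a_v),\ \prod_v(1-b_v)\Big).$$

*(ii) If some value is two-sided, then neither the exponent nor the constant in (1) can be improved, even for extensions with uniform weights and interval domains.*

*Proof.* We give each $v\in D$ its own variables, whose other values are free. The counts $N_v$, $v\in D$, are then independent, so it is enough to treat one value with bounds $[l,u]$.

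(i) Let $Z$ be the sum of independent Binomial$(l,\theta)$ and Poisson$(\mu)$ variables. Its law is the limit, as $M\to\infty$, of the law of $N_v$ when $l$ variables take $v$ with probability $\theta$ and $M$ variables take it with probability $\mu/M$. We need $\Pr(Z<l)=a$ and $\Pr(Z>u)=b$.

If $b=0$, take $\mu=0$ and $\theta^l=1-a$. If $b>0$, then for each $\theta\in[0,1]$ the probability $\Pr(Z>u)$ increases strictly from 0 to 1 with $\mu$. It equals $b$ at a unique $\mu(\theta)$, which is continuous in $\theta$. Let $\lambda$ witness admissibility. Then $\mu(0)\le\lambda$, so $\Pr(Z<l)\ge a_\lambda\ge a$ at $\theta=0$. At $\theta=1$ we have $\Pr(Z<l)=0$. Some $\theta\in[0,1]$ therefore gives $a$.

(ii) Follow $v$ by $M-1$ free values, and create $\lfloor\lambda M\rfloor$ variables with this interval of $M$ values as their domain. The law of $N_v$ tends to that of $Y_\lambda$. For the constant, do this at each two-sided value, with the $\lambda$ that attains $c(l_v,u_v)$. For the exponent, do it at a single value, with the value and $\lambda$ that attain $K$. In both cases give each remaining value $z\in D$ exactly $l_z$ variables with domain $\{z\}$. The inequality in question becomes an equality in the limit. □

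Theorems 1 and 3 answer the weighted question exactly. For $0\le P,Q<1$, the infimum of $p_G$ over extensions with $p_L>P$ and $p_U>Q$ equals the infimum of $\prod_v(1-a_v-b_v)$ over admissible pairs with $\prod_v(1-a_v)>P$ and $\prod_v(1-b_v)>Q$.

## 4 Recombining Two Tuples

The proof of Fact 1 builds a solution of the *gcc* out of the entries of two given tuples. In this section we count the ways of doing so.

**Crossover** Given tuples $s,t$ and a set $W\subseteq X$, the crossover $(s_W,t_W)$ is obtained by exchanging $s[x]$ and $t[x]$ for every $x\in W$.

Let $H_m$ be the number of heads in $m$ tosses of a fair coin. Put $\gamma(l,\infty)=1$ and, for finite $u$,

$$\gamma(l,u)=\Pr(H_{l+u}\le u\mid H_{l+u}\ge l).$$

For a multigraph, let $O(f,g)$ be the number of orientations in which every vertex $v$ has out-degree at least $f_v$ and in-degree at least $g_v$. A loop has two orientations, and a negative demand is read as 0. We use the following special case of [7, Lemma 8]. The encoding of two tuples as an oriented multigraph is also taken from [7].

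**Fact 3.** *If $f_v\ge g_v$ for every vertex $v$, then exchanging $f_v$ and $g_v$ on any set of vertices does not decrease $O(f,g)$.*

**Theorem 4.** *For any two tuples $s$ and $t$,*

$$|\{W\mid s_W\in G\}|\ \ge\ |\{W\mid s_W\in L,\ t_W\in U\}|\cdot\prod_v\gamma(l_v,u_v).$$

*For any bounds, equality holds with both sides positive for some pair of tuples in some extension.*

*Proof.* Form a multigraph on $D$ with one edge $\{s[x],t[x]\}$ for each variable, and let $m_v$ be the degree of $v$. The sets $W$ correspond to the orientations, with out-degrees $N_v(s_W)$ and in-degrees $N_v(t_W)$. Put

$$f_v=\max\{l_v,\,m_v-u_v\},\qquad g_v=\min\{l_v,\,m_v-u_v\}.$$

The count on the right of the theorem is $O(f,0)$, which we may assume positive. The count on the left is $O(l,m-u)$, which is at least $O(f,g)$ by Fact 3. We raise the in-degree demands from 0 to $g$ one vertex at a time, and show that the step at $v$ keeps at least a fraction $\gamma(l_v,u_v)$ of the orientations.

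Nothing is lost if $u_v=\infty$, so let $u_v$ be finite. Drop the subscript $v$. Let $o_j$ be the number of orientations that meet the current demands at the other vertices and give $v$ out-degree $j$. We claim that

$$o_k\Big/\binom mk\ \le\ o_j\Big/\binom mj\qquad\text{if }0\le j<k\le m\text{ and }j+k\ge m.\tag{3}$$

To see this, move a set $S$ of $k-j$ edge ends from $v$ to a new vertex $v'$. Put the demands $(k-j,0)$ on $v'$ and $(j,m-k)$ on $v$. These fix both out-degrees. Since $j\ge m-k$, Fact 3 shows that changing the demands on $v'$ to $(0,k-j)$ does not decrease the count.

Now sum over $S$. Before the change we count orientations of out-degree $k$ with $k-j$ outgoing ends marked. After it we count orientations of out-degree $j$ with $k-j$ incoming ends marked. Thus $o_k\binom k{k-j}\le o_j\binom{m-j}{k-j}$. This is (3), because $\binom mk\binom k{k-j}=\binom mj\binom{m-j}{k-j}$.

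The step at $v$ keeps the out-degrees $j\in[f,m-g]$ and discards the out-degrees $k>m-g$. As $f\ge g$, all such pairs have $j+k\ge m$. By (3), the fraction kept is at least $\Pr(H_m\le m-g\mid H_m\ge f)$, which equals

$$\Pr(H_m\le u\mid H_m\ge l)\ \text{ if }m\le l+u,\qquad \Pr(H_m\ge l\mid H_m\le u)\ \text{ if }m\ge l+u.$$

The ratio $\binom{m+1}j/\binom mj$ increases with $j$. Hence the first expression is nonincreasing in $m$ and the second is nondecreasing. Both equal $\gamma(l,u)$ at $m=l+u$, and the inequality follows.

For equality, give each two-sided value $v$ exactly $l_v+u_v$ variables with $s[x]=v$ and with $t[x]$ a free value. Give each other value $v$ exactly $l_v$ variables with $s[x]=t[x]=v$. □

## 5 Solution Densities

The decomposition theorem is a statement about single variable–value pairs, so one may also ask for a counting version at that level.

### 5.1 Bounds from the Two Halves

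We recall two notions from [12]. Let $I(S)$ be the number of variables whose domains intersect $S\subseteq D$. The set $S$ is a *failure set* if $I(S)<\sum_{v\in S}l_v$, and an *unstable set* if $I(S)=\sum_{v\in S}l_v$. The *lbc* is satisfiable exactly when there is no failure set [12, Lemma 2].

**Theorem 5.** *Suppose that the* gcc *is satisfiable, and let $v\in dom(x)$.*

*(i) If $dom(x)$ intersects an unstable set, then $\sigma_G(x,v)=\sigma_L(x,v)$.*

*(ii) Otherwise the probabilities $p'_L,p'_U,p'_G$ of the instance with $x$ deleted are positive, and*

$$\eta\,\sigma_U(x,v)\le\sigma_G(x,v)\le\sigma_L(x,v)/\eta,\qquad\text{where }\ \eta=\frac{p'_L}{p_L}\cdot\frac{p_U}{p'_U}.$$

The first factor of $\eta$ is the probability that a solution of the *lbc* survives the removal of $x$. The second is the probability that a solution of the *ubc* on the other variables survives its insertion.

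*Proof.* (i) Let $S$ be the unstable set. In any solution of the *lbc*, the variables whose domains intersect $S$ all take values in $S$, and each $z\in S$ is taken exactly $l_z$ times. The upper bounds on $S$ then hold automatically. The solution sets of the *lbc* and the *gcc* are thus Cartesian products with the same factor on these variables.

(ii) Deleting $x$ creates no failure set, so $p'_L>0$. Clearly $p'_U>0$, and $p'_G>0$ by Fact 1. For $C\in\{L,U,G\}$, put $r_C(v)=\Pr(C\mid t[x]=v)/p'_C$. We claim that

$$r_U(v)\le r_G(v)\le r_L(v).\tag{4}$$

In the instance without $x$, let $q^L$, $q$ and $q^U$ be the laws of $N_v$ in the contexts $L_{D\setminus\{v\}}$, $G_{D\setminus\{v\}}$ and $U_{D\setminus\{v\}}$. Write $[l,u]$ for the bounds of $v$ and $q[i,j]$ for $q_i+\cdots+q_j$. Terms with index $-1$ or $\infty$ are 0. Then

$$r_U(v)=1-\frac{q^U_u}{q^U[0,u]},\qquad r_G(v)=\frac{q[l-1,u-1]}{q[l,u]},\qquad r_L(v)=1+\frac{q^L_{l-1}}{q^L[l,\infty]}.$$

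By Lemma 1(ii), $q_{j-1}q_k\le q_jq_{k-1}$ for $j<k$. Sum this over $j<l\le k\le u$, and separately over $l\le j\le u<k$. After adding $q[l-1,u-1]\,q[l,u]$ to both sides of each sum, we obtain

$$1-\frac{q_u}{q[0,u]}\ \le\ r_G(v)\ \le\ 1+\frac{q_{l-1}}{q[l,\infty]}.$$

By Lemma 1(i), $q_u/q[0,u]\le q^U_u/q^U[0,u]$ and $q_{l-1}/q[l,\infty]\le q^L_{l-1}/q^L[l,\infty]$. This proves (4).

Finally, let $R_C=p_C/p'_C=\sum_{z\in dom(x)}w(x,z)r_C(z)$. Then $R_U\le R_G\le R_L$ by (4). The result follows from $\sigma_C(x,v)=w(x,v)r_C(v)/R_C$ and $\eta=R_U/R_L$. □

### 5.2 An Exponential Gap

One might hope to do without $\eta$, at least when all densities in both halves are bounded away from zero. This is not possible.

**Theorem 6.** *For every $k\ge2$ there is a* gcc *with $8k+2$ variables, uniform weights, domains of two consecutive values and bounds at most 4, with the following property. Every solution density in the* lbc *and in the* ubc *is at least $1/36$, but some solution density in the* gcc *is at most $2(2/3)^k$.*

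*Proof.* The values are $0,\ldots,2k+1$. For $i=1,\ldots,2k+1$, group $i$ consists of variables with domain $\{i-1,i\}$. The middle group, $i=k+1$, has two variables, and every other group has four. The bounds are as follows.

| value | $0,\ldots,k-1$ | $k$ | $k+1$ | $k+2,\ldots,2k$ | $2k+1$ |
|---|---|---|---|---|---|
| bounds | $[0,4]$ | $[0,2]$ | $[0,3]$ | $[4,4]$ | $[3,4]$ |

Let the *level* $h_i$ be the number of variables of group $i$ that take the value $i-1$, and put $y=h_{k+1}$. The *ubc* says that

$$h_1\ge\cdots\ge h_k\ge y+2\qquad\text{and}\qquad y+1\ge h_{k+2}\ge\cdots\ge h_{2k+1}.$$

The *lbc* says that $h_{k+2}\le\cdots\le h_{2k+1}\le1$.

A group of four realizes the levels $0,1,2,3,4$ in $1,4,6,4,1$ ways. Suppose that $k$ groups must have monotone levels, drawn from a set of levels realized in $e_1,\ldots,e_r$ ways. The number of assignments to these groups is then the sum $F(e_1,\ldots,e_r)$ of all monomials of degree $k$ in $e_1,\ldots,e_r$. If $e_1$ is strictly largest, summing geometric series gives

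$$e_1^k\le F(e_1,\ldots,e_r)\le e_1^k\prod_{i>1}(1-e_i/e_1)^{-1}.$$

In the *lbc*, the first $k+1$ groups are unconstrained. The last $k$ groups have $F(4,1)\le\frac43\cdot4^k$ assignments, and $4^k$ of these have every level equal to 1. Every density is therefore at least $\frac34\cdot\frac14$.

In the *ubc*, summing over $y=0,1,2$ shows that the number of solutions is

$$3F(6,4,1)F(4,1)+F(6,4,4,1)\le14.4\cdot24^k+10.8\cdot6^k\le18\cdot24^k.$$

Exactly $2\cdot24^k$ of them have the levels $(3,\ldots,3,1,2,\ldots,2)$. Among those, each variable takes each of its values at least a quarter of the time. Every density is therefore at least $1/36$.

In the *gcc*, the last $k$ levels are all 0 or all 1, and either choice is compatible with every $y$. For a variable $x$ of the middle group, it follows that

$$\sigma_G(x,k)=\frac{F(4,1)+1}{F(6,4,1)+2F(4,1)+1}\le\frac{\frac43\cdot4^k+1}{6^k}\le2\Big(\frac23\Big)^k.$$

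□

## 6 The Size of the Constants

We first give estimates in closed form and then some numerical values.

**Theorem 7.** *For two-sided bounds $[l,u]$, and with $y=\sqrt{1-c(l,u)}$,*

$$c(l,u)\ge\gamma(l,u)\ge1-2\exp\Big(-\frac{(u-l+2)^2}{2(l+u)}\Big),\qquad K(l,u)\le\frac12-\frac{\ln(1-y)}{2\ln(1+y)}.$$

*Hence $c$ and $K$ tend to 1 as $(u-l)^2/u\to\infty$. Moreover, $c(l,l)=\Theta(l^{-1/2})$ and $K(l,u)\le K(l,l)=\frac14\log_2l+O(1)$.*

*Proof.* If $s$ and $t$ are independent random tuples, then $(s_W,t_W)$ has the same law as $(s,t)$ for every $W$. Taking expectations in Theorem 4 gives $p_G\ge p_Lp_U\prod_v\gamma(l_v,u_v)$. By Theorem 3(ii) for a single value, $c\ge\gamma$. Also $\gamma\ge\Pr(l\le H_{l+u}\le u)$, and Hoeffding's inequality gives the stated bound.

Next fix $\lambda$, and put $A=a_\lambda/(1-a_\lambda)$, $B=b_\lambda/(1-b_\lambda)$ and $z=\sqrt{AB}$. By (2), $z\le y$, and the quotient that defines $K$ equals

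$$1-\frac{\ln(1-z^2)}{\ln\big((1+A)(1+B)\big)}\ \le\ 1-\frac{\ln(1-z^2)}{2\ln(1+z)}\ =\ \frac12-\frac{\ln(1-z)}{2\ln(1+z)}.$$

The last expression increases with $z$, since $-\ln(1-z)/z$ increases and $\ln(1+z)/z$ decreases. This proves the bound on $K$.

A pair admissible for $[l,u]$ is admissible for $[l,l]$, so $K(l,u)\le K(l,l)$ by Lemma 3. For $u=l=\lambda$, Stirling's formula gives $1-a_\lambda-b_\lambda=\Theta(l^{-1/2})$, and the Berry–Esseen theorem gives $a_\lambda,b_\lambda=\frac12+O(l^{-1/2})$. Thus $c(l,l)=O(l^{-1/2})$ and $K(l,l)\ge\frac14\log_2l-O(1)$.

In the other direction, $c(l,l)\ge\gamma(l,l)\ge\binom{2l}l4^{-l}=\Omega(l^{-1/2})$. So $1-y=\Theta(l^{-1/2})$, and the bound on $K$ gives $K(l,l)\le\frac14\log_2l+O(1)$. □

Table 1 lists the constants for the two-sided bounds used in the random problems of [12]. None of the proofs depends on it.

**Table 1.** The optimal constants. The entries for $K$ and $c$ are rounded numerical values; those for $\gamma$ are exact.

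| $[l,u]$ | $[1,1]$ | $[1,2]$ | $[1,3]$ | $[2,2]$ | $[2,3]$ | $[2,4]$ |
|---|---|---|---|---|---|---|
| $K$ | 1.32 | 1.16 | 1.09 | 1.44 | 1.23 | 1.14 |
| $c$ | 0.77 | 0.92 | 0.97 | 0.66 | 0.86 | 0.94 |
| $\gamma$ | 2/3 | 6/7 | 14/15 | 6/11 | 10/13 | 50/57 |

## 7 Conclusions

We showed that a *gcc* has many solutions whenever its *lbc* and its *ubc* do. When free values are allowed, the best exponent and the best constant are set by independent Poisson counts. The decomposition therefore preserves constrainedness up to a factor that depends only on the bounds. It does not preserve solution densities, so a counting-based heuristic that treats the two halves separately can overestimate a density by an exponential factor.
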